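# Near-Optimal Active Learning for Multiple Target Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic active learning with $k$ target models, where one set of queried labels must yield an $\varepsilon$-optimal classifier inside every model. Tang and Huang (2022) bounded the label complexity by a sum of $k$ single-model bounds. For models of VC dimension $d$, disagreement coefficient $\theta$ and optimal error at most $\nu$, their leading term is $\tilde O(k\theta d\nu^2/\varepsilon^2)$. We reduce it to $\tilde O(d\eta\nu/\varepsilon^2)$, where $\eta\le\nu$ is the error of the *best* model. For $\eta\ge2^{11}\varepsilon$, we determine the worst-case label complexity up to logarithmic factors:

$$\frac{d\eta\nu}{\varepsilon^2}+\frac d\varepsilon\min\Big\{1,\ k\theta\nu,\ \frac{\eta\theta\nu}{\varepsilon}\Big\}+\frac1\varepsilon\min\{1,\ k\theta\nu\}.$$

We also give matching bounds under Tsybakov noise and in the nearly realizable case, which we show ends at $\eta=\varepsilon/2$.

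## 1 Introduction

A learning system that runs on several devices needs a classifier from each of several model classes. Tang and Huang [1] formalized active learning (AL) for this setting. If some model contains the target concept, they learn the target once and project it onto every model. In the agnostic case, their guarantee [1, Theorem 2] adds up the costs of learning the models separately. The first result shares all labels among the models, and the second gives no credit for sharing. This leaves a question: *how many labels do $k$ models need when none of them is perfect?*

We answer it up to logarithmic factors, in terms of the parameters used in [1]. The answer has three features.

- The $1/\varepsilon^2$ term contains no sum over models, and disagreement coefficients enter it only logarithmically. It scales with the error $\eta$ of the best model, so one accurate model lowers the cost for all the others.
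- The product of dimension and disagreement coefficient is paid for only $O(1+\eta/\varepsilon)$ models, however large $k$ is.
- The remaining term can be linear in $k$, but it is not multiplied by the dimension.

All three follow from the fact that the models face the same labels. Given a good classifier $f$ from any one model, the only unknown is where $f$ errs, and that set has mass $O(\eta+\varepsilon)$. We learn a single query distribution that estimates the effect of this set on every model.

Section 2 reviews earlier work. Sections 3 and 4 develop the estimation procedure. Section 5 gives the algorithm and the upper and lower bounds. The longer proofs are in the appendix.

## 2 Related work

The setting and the strategy of querying joint disagreement regions are due to Tang and Huang [1]; see also the journal version [2]. Their agnostic bound sums the RobustCAL bounds in [3]. Huang et al. [4] study several regression models by sampling according to maximum Lewis weights. Active multi-distribution learning [5] is a different problem, with one classifier and many distributions.

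For one model, Hanneke [6] removed the disagreement coefficient from the leading term, obtaining the optimal order $\nu^2(d+\log(1/\delta))/\varepsilon^2$. That learner may output a classifier outside the class, which the present setting does not allow. Even if this is ignored, running it on each model gives a leading term $\sum_i d_i\nu_i^2/\varepsilon^2$. Passive empirical risk minimization gives $\tilde O(\max_i d_i(\nu_i+\varepsilon)/\varepsilon^2)$. Our leading term is $\eta$ times this passive bound.

Several of our tools are borrowed. Using a predictor as a control variate is classical and appears in active testing [7]. Choosing query probabilities under one variance constraint per hypothesis appears in Active Cover [8] and in experimental design [9]. We use multiplicative weights [10] and the farthest-pair tournament of Mahalanabis and Štefankovič [11]. The lower bounds use testing arguments of the kind found in [12, 13]. Our contribution is to learn one design for all models from the errors of the best one, and to determine the resulting label complexity.

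## 3 Label Complexity of Multiple Models

### 3.1 Notations and Definitions

Examples $(x,y)\in\mathcal X\times\{0,1\}$ follow an arbitrary distribution with marginal $P$. Unlabeled examples are free, and each label costs one query. Write $\mathrm{er}(h)=\Pr(h(x)\ne y)$.

The target models are classes $\mathcal C_1,\dots,\mathcal C_k$, where $\mathcal C_i$ has VC dimension at most $d_i$ and $d_i\ge1$. As in [1], let $h_i^*$ minimize the error in $\mathcal C_i$. Put

$$\nu_i=\mathrm{er}(h_i^*),\qquad \eta=\min_i\nu_i .$$

We make the usual measurability assumptions. Let $\mathrm{Log}\,z=\max\{1,\ln z\}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, $C$ denotes a large absolute constant, and $\tilde O$ hides powers of $\mathrm{Log}(k/(\varepsilon\delta))$.

**Definition 1 (Label complexity).** An algorithm has label complexity $Q$ at $\varepsilon,\delta\in(0,1)$ if, with probability at least $1-\delta$, it makes at most $Q$ queries and returns $\hat h_i\in\mathcal C_i$ with $\mathrm{er}(\hat h_i)\le\nu_i+\varepsilon$ for all $i$.

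**Definition 2 (Disagreement coefficient).** Let $\mathrm{DIS}(V)$ be the set of points where two members of $V$ disagree, and let $B_i(u)=\{h\in\mathcal C_i:P(h\ne h_i^*)\le u\}$. Then
$$\theta_i(u_0)=\max\Big\{1,\ \sup_{u>u_0}P(\mathrm{DIS}(B_i(u)))/u\Big\}.$$

**Condition 1 (Tsybakov noise, as in [1]).** For some $a_i\ge1$ and $\alpha_i\in[0,1]$, every $h\in\mathcal C_i$ satisfies $P(h\ne h_i^*)\le a_i(\mathrm{er}(h)-\nu_i)^{\alpha_i}$.

We treat two cases together. In the *agnostic case*, which assumes nothing, let $\rho_i(t)=\nu_i+t$. In the *Tsybakov case*, Condition 1 holds for every $i$ and $\rho_i(t)=a_it^{\alpha_i}$. In both cases set

$$r_i=\rho_i(\varepsilon),\qquad \theta_i=\theta_i(r_i),\qquad L=\mathrm{Log}\big(k\,\mathrm{Log}(1/\varepsilon)/\delta\big),$$
$$D_i=d_i\,\mathrm{Log}\,\theta_i+L,\qquad H_i=d_i\,\mathrm{Log}(1/\varepsilon)+L.$$

The bounds of [1, Theorem 2] for the two cases, written with confidence $\delta/k$ per model for the union bound, are

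$$\sum_i\theta_iD_i\Big(\frac{\nu_i^2}{\varepsilon^2}+\mathrm{Log}\frac1\varepsilon\Big)
\qquad\text{and}\qquad
\sum_i\theta_iD_i\,a_i^2\varepsilon^{2\alpha_i-2}\,\mathrm{Log}\frac1\varepsilon. \tag{1}$$

### 3.2 Translating One Good Classifier to Multiple Models

Here and in Section 4, $P$ is uniform on a known finite pool with fixed hidden labels, and $\mathrm{er}$ is the error on that pool. Pool points are distinguished by their indices.

For a reference classifier $f$, define the *error measure* $\mu(S)=P(x\in S,\ y\ne f(x))$. Then $\mu\le P$, and $\mu$ has total mass $\mathrm{er}(f)$. Since labels are binary, every classifier $h$ satisfies

$$\mathrm{er}(h)=P(h\ne f)+\mathrm{er}(f)-2\mu(h\ne f). \tag{2}$$

Comparing classifiers therefore needs labels only through $\mu$. A reference with small error measure is cheap to select.

**Lemma 1.** *Given $h_1,\dots,h_k$ and $t\in(0,1]$, one can use $O(\min\{k,1/t\}\,\mathrm{Log}(k/\delta))$ labels to select $f$ among them such that $\mathrm{er}(f)\le4\min_i\mathrm{er}(h_i)+t$ with probability at least $1-\delta$.*

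*Proof.* If $k\ge1/t$, label $C\,\mathrm{Log}(k/\delta)/t$ random points. By Chernoff bounds, each empirical error lies between $\mathrm{er}(h_i)/2-t/4$ and $2\,\mathrm{er}(h_i)+t/4$. The empirical minimizer then satisfies the claim.

Otherwise use the tournament of [11]. Take the remaining pair with largest $P(h\ne h')$, stopping if this is zero. Label $C\,\mathrm{Log}(k/\delta)$ random points where they disagree, and discard one that errs on at least half of them. Repeat, and return any survivor.

By Hoeffding's inequality, with probability at least $1-\delta$ each discarded classifier errs on at least a third of the region tested. If the best classifier $h$ is discarded, the remaining set therefore had diameter at most $3\,\mathrm{er}(h)$ at that moment. Every survivor then has error at most $4\,\mathrm{er}(h)$. □

## 4 Sharing Queries among the Models

Importance sampling of $\mu$ should favor the places where $\mu$ has mass, but these are unknown. The next lemma learns suitable weights at a cost proportional to $1/t$. We use the conventions $0/0=0$ and $\max\emptyset=0$.

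**Lemma 2.** *Let $g_1,\dots,g_n\ge0$ vanish outside $U$, and let $L_s\ge1$ satisfy $\sum_se^{-L_s}\le\delta$. Let $t\in(0,1]$ and $K>0$ be given, with $K\ge\mu(U)/t$. Put $\beta(x)=\max\{L_s:g_s(x)>0\}$. Using a binomial number of labels with mean $\int\beta\,dP/t$, one can find a convex combination $\bar g$ of the $g_s$ such that, with probability at least $1-2\delta$,*

$$\int\frac{g_s}{g_s+K\bar g}\,d\mu\le12t\qquad\text{for all }s.$$

*Proof.* Take an integer $T\ge4\max_sL_s/t$ and counters $c_s=0$. After $\tau$ steps, define

$$\psi_s=\exp\Big(c_s-L_s-\frac{4L_s\tau}T\Big),\qquad 
\lambda_s=\frac{L_s\psi_s}{\sum_uL_u\psi_u},\qquad 
g^\tau=\sum_s\lambda_sg_s,\qquad 
\varphi_s=\frac{g_s}{g_s+Kg^\tau}.$$

In the next step, draw $x\sim P$ and query it with probability $\beta(x)/(tT)$. If it is queried and $y\ne f(x)$, add $L_s\varphi_s(x)/\beta(x)\in[0,1]$ to each $c_s$. After $T$ steps, return $\bar g=T^{-1}\sum_{\tau<T}g^\tau$.

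Let $v_s^\tau=t^{-1}\int\varphi_s\,d\mu$. The increment of $c_s$ has conditional mean $L_sv_s^\tau/T$. Since $\sum_s\lambda_s\varphi_s\le\mathbf 1_U/K$, we have $\sum_s\lambda_sv_s^\tau\le1$.

On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. So the conditional mean of the next value of $\sum_s\psi_s$ is at most

$$\sum_s\psi_s\Big(1-\frac{2L_s}T\Big)\Big(1+\frac{2L_sv_s^\tau}T\Big)
\le\sum_s\psi_s+\frac2T\Big(\sum_sL_s\psi_s\Big)\Big(\sum_s\lambda_sv_s^\tau-1\Big)\le\sum_s\psi_s .$$

The initial value is at most $\delta$. By Markov's inequality, the final value is at most $1$ with probability at least $1-\delta$. In that event $c_s\le5L_s$ for all $s$.

Let $\bar v_s=T^{-1}\sum_{\tau<T}v_s^\tau$. A variable $Z\in[0,1]$ has $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Applying this conditionally at each step gives $\mathbb E\exp(L_s\bar v_s/2-c_s)\le1$. By Markov's inequality and a union bound, $L_s\bar v_s/2\le c_s+L_s$ for all $s$ with probability at least $1-\delta$.

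On both events $\bar v_s\le12$. Convexity of $z\mapsto g_s/(g_s+Kz)$ finishes the proof. □

We apply Lemma 2 twice. The first application weights whole models. It restricts each model to the points where a weighted count of disagreeing models is large, which is a learned version of the joint disagreement rule of [1]. The second weights individual classifiers and controls the variance. The result is the following proposition, proved in Appendix A.1.

**Proposition 1.** *Let $V_1,\dots,V_k$ be nonempty classes with VC dimensions at most $d_1,\dots,d_k$. Let $f$ be any classifier, $t\in(0,1]$, $\ell=\mathrm{Log}(k/\delta)$ and $\kappa=1+\mathrm{er}(f)/t$. Define*

$$\hat r_i=\max\Big\{t,\max_{h,h'\in V_i}P(h\ne h')\Big\},\qquad \hat m_i=\max\{t,P(\mathrm{DIS}(V_i))\},$$
$$\hat D_i=d_i\ln(e\hat m_i/\hat r_i)+\ell,\qquad \hat H_i=d_i\ln(e\hat m_i/t)+\ell .$$

*There is a procedure that, with probability at least $1-\delta$, returns functions $E_i:V_i\to\mathbb R$ with*

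$$\big|E_i(h)-E_i(h')-\mathrm{er}(h)+\mathrm{er}(h')\big|\le t/4\qquad\text{for all } i \text{ and } h,h'\in V_i,$$

*and uses $O(T_1+T_2+T_3)$ labels, where*

$$T_1=\frac1t\min\Big\{\kappa\max_i\hat r_i\hat D_i,\ \frac1t\sum_i\hat m_i\hat r_i\hat D_i\Big\},$$
$$T_2=\frac1t\min\Big\{\max_i\hat H_i,\ \sum_i\hat m_i\hat H_i,\ \kappa\max_i\hat m_i\hat H_i\Big\},\qquad 
T_3=\frac\ell t\min\Big\{1,\sum_i\hat m_i\Big\}.$$

## 5 A Near-Optimal Agnostic AL Method for Multiple Models

**Algorithm 1.**

1. Draw a pool of $C(\max_id_i+L)/\varepsilon^2$ unlabeled examples. Let $V_i\subseteq\mathcal C_i$ contain one classifier for each labeling of the pool realized by $\mathcal C_i$.
2. For $j=0,1,\dots$, while $t=2^{-j}>\varepsilon/2$, do the following with confidence parameter $\delta_j=\delta/(8(j+1)^2)$.
   - Choose any $h_i\in V_i$ for each $i$, and select $f$ among them by Lemma 1.
   - Compute $E_1,\dots,E_k$ by Proposition 1.
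   - Replace each $V_i$ by $\{h\in V_i:E_i(h)\le\min_{V_i}E_i+t/4\}$.
3. Return any $\hat h_i\in V_i$ for each $i$.

The algorithm is not given $\nu_i$, $\theta_i$, $a_i$ or $\alpha_i$. The following theorem is our main result. It and the two theorems after it are proved in the appendix.

**Theorem 1.** *In both the agnostic and the Tsybakov case, Algorithm 1 has label complexity at most an absolute constant times*

$$\frac{\eta\max_ir_iD_i}{\varepsilon^2}
+\frac{\mathrm{Log}(1/\varepsilon)}{\varepsilon}\left[\min\Big\{\max_iH_i,\ \sum_i\theta_ir_iH_i,\ \Big(1+\frac\eta\varepsilon\Big)\max_i\theta_ir_iH_i\Big\}
+L\min\Big\{1,\sum_i\theta_ir_i\Big\}\right]. \tag{3}$$

*Its label complexity is also at most an absolute constant times the corresponding bound in (1).*

In particular, for any models and any distribution, all $k$ models are learned with

$$\tilde O\Big(\frac{(\min_i\nu_i)\,\max_i d_i\nu_i}{\varepsilon^2}+\frac{\max_id_i}{\varepsilon}\Big)$$

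labels. We next show that each of the three terms in (3) is needed.

**Theorem 2.** *Let $k\ge2$, $d\ge1$, $\theta\ge4$, $\delta=1/8$, and $\eta_0,r\in[2^{11}\varepsilon,1]$. Consider all problems with $k$ models satisfying $d_i\le d$, $\theta_i\le\theta$ and $\eta\le\eta_0$, in either of two settings:*

*(a) the agnostic case, with all $\nu_i\le r$ and $\eta_0\le r$;*

*(b) the Tsybakov case, with common parameters $(a,\alpha)$ and $r=a\varepsilon^\alpha$.*

*In each setting, the optimal worst-case label complexity is $\Omega(\Psi)$ and $\tilde O(\Psi)$, where*

$$\Psi=\frac{d\,r\min\{\eta_0,k\theta r\}}{\varepsilon^2}+\frac d\varepsilon\min\Big\{1,\ k\theta r,\ \frac{\eta_0\theta r}\varepsilon\Big\}+\frac1\varepsilon\min\{1,k\theta r\}.$$

*The lower bound holds even with a known marginal and deterministic labels.*

In setting (a) the first minimum equals $\eta_0$, which gives the formula in the abstract.

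Finally, we consider a best model that is almost perfect. We combine our method with the projection step of [1, Theorem 1]. Below, $\theta_i=\theta_i(\nu_i+\varepsilon)$, and $\tilde O_c$ also hides dependence on $c$.

**Theorem 3.** *Fix $c\in(0,1/2]$.*

*(i) If $\eta\le(1/2-c)\varepsilon$, an algorithm given $c$ has label complexity*
$$\tilde O_c\Big(\max_i\theta_id_i+\min\Big\{\frac1\varepsilon,\sum_i\theta_i\Big\}\Big).$$

*(ii) For $16\le\theta\le1/\varepsilon$ and $\delta=1/8$, problems with $\eta=0$, $d_i\le d$ and $\theta_i\le\theta$ can require $\Omega(\theta d+\min\{1/\varepsilon,k\theta\})$ labels.*

*(iii) For $\varepsilon\le1/4$ and $\delta=1/8$, problems with $k=2$, $d_i=1$, $\theta_i\le2$ and $\eta\le(1/2+c)\varepsilon$ can require $\Omega(1/\varepsilon)$ labels.*

The realizable bound of [1, Corollary 1] multiplies the dimension by the disagreement coefficient of the union of the models. That product can be of order $d\min\{1/\varepsilon,k\theta\}$. Part (i) separates $d$ from $k$, and part (iii) shows that its constant $1/2$ is sharp.

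## 6 Conclusion

We determined the worst-case label complexity of AL for multiple target models, up to logarithmic factors, when $\eta\le(1/2-c)\varepsilon$ and when $\eta\ge2^{11}\varepsilon$. Theorem 1 also covers the constant-factor window between these ranges, but we have not matched it there in all parameters. Our guarantees count labels only, since the algorithm enumerates labelings of the pool. An efficient implementation and the exact logarithmic factors remain open.

## Appendix A: Proofs

We use three standard facts.

**Packing [14].** Let $V$ have VC dimension at most $d$, where $d\ge1$. Let $\pi$ be a finite measure with $\pi(\mathrm{DIS}(V))\le m$, and let $0<u\le m$. If $F\subseteq V$ is *$u$-separated*, meaning $\pi(h\ne h')>u$ for distinct members, then $\ln|F|\lesssim d\ln(em/u)$.

**Uniform convergence [15].** For a class of sets of VC dimension $d$, a sample of size $C(d+\mathrm{Log}(1/\delta))/u^2$ estimates all their probabilities within $u$, with probability at least $1-\delta$.

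**Bernstein's inequality for Poisson sums.** To *sample at rate $q$* means to query each pool point $x$ an independent $\mathrm{Poisson}(q(x)P(x))$ number $N_x$ of times. Put
$$\hat\mu(\phi)=\sum_xN_x\mathbf 1[y_x\ne f(x)]\,\phi(x)/q(x).$$
Suppose $|\phi|\le1$, $q\ge q_0>0$ on the support of $\phi$, and $\int|\phi|/q\,d\mu\le v$. Then, except with probability $2e^{-z}$,

$$\Big|\hat\mu(\phi)-\int\phi\,d\mu\Big|\le\sqrt{2vz}+z/q_0. \tag{4}$$

### A.1 Proof of Proposition 1

It suffices to obtain error $O(t)$ and failure probability $O(\delta)$, because dividing $t$ and $\delta$ by constants changes $T_1,T_2,T_3$ only by constant factors.

Each step below uses a Poisson or binomial number of labels. Such a variable exceeds twice its mean plus $\ell$ with probability at most $e^{-\ell}\le\delta$. Since $\ell\le T_3$, it is enough to bound the means.

Let $R_i=\mathrm{DIS}(V_i)$ and $U=\bigcup_iR_i$. Note that $t\le\hat r_i\le\hat m_i\le1$ and $\hat D_i\le\hat H_i$. Each step uses fresh randomness and is analyzed conditionally on the success of the earlier steps.

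**Step 1: the total error mass.** Sample at rate $(\ell/t)\mathbf 1_U$, at mean cost at most $T_3$. By (4),
$$|\hat\mu(\mathbf 1_U)-\mu(U)|\le\sqrt{2t\mu(U)}+t\le\mu(U)/2+2t.$$
Hence $K=2\hat\mu(\mathbf 1_U)/t+4$ satisfies $\mu(U)/t\le K\le8\kappa$.

**Step 2: weights on models.** Apply Lemma 2 to $g_i=\hat H_i\mathbf 1_{R_i}$ with $L_i=\ell$, at mean cost at most $T_3$. From its output $\bar g$, define

$$A_i=\{x\in R_i:K\bar g(x)\ge\hat H_i\},\qquad b=\max_i\hat H_i\mathbf 1_{A_i}.$$

On $R_i\setminus A_i$ the integrand in Lemma 2 exceeds $1/2$. Therefore

$$\mu(R_i\setminus A_i)\le24t. \tag{5}$$

Pointwise, $b$ is at most each of $\max_i\hat H_i$, $\sum_ig_i$ and $K\bar g$. Also $\int\bar g\,dP\le\max_i\hat m_i\hat H_i$. It follows that $\int b\,dP/t\lesssim T_2$.

**Step 3: weights on classifiers.** Let $\mathcal N_i$ be a maximal $t$-separated subset of $V_i$ under $P$. The packing bound gives $\ln|\mathcal N_i|\lesssim\hat H_i$. Fix $h_i^0\in\mathcal N_i$, and for $h\in\mathcal N_i$ put

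$$\phi_{i,h}=\big(\mathbf 1[h\ne f]-\mathbf 1[h_i^0\ne f]\big)\mathbf 1_{A_i}.$$

Then $|\phi_{i,h}-\phi_{i,h'}|=\mathbf 1[h\ne h']\mathbf 1_{A_i}$. Apply Lemma 2 to the family $\mathcal G$ of all functions

$$\hat D_i|\phi_{i,h}|\quad(h\in\mathcal N_i)\qquad\text{and}\qquad(\hat r_i/\hat m_i)\hat D_i\mathbf 1_{A_i},\qquad i=1,\dots,k.$$

Give those of model $i$ the parameter $L_s=C\hat H_i$, so that $\sum_se^{-L_s}\le\delta$. The mean cost is at most $C\int b\,dP/t\lesssim T_2$. Each function of model $i$ has $P$-integral at most $\hat r_i\hat D_i$, so the output $\bar g'$ satisfies $\int\bar g'\,dP\le\max_i\hat r_i\hat D_i$.

Let $w$ be whichever of $K\bar g'$ and $\sum_i(\hat r_i\hat D_i/t)\mathbf 1_{R_i}$ has the smaller $P$-integral. Set $q=(b+w)/t$. Then $\int q\,dP\lesssim T_1+T_2$, and

$$\int\frac gq\,d\mu\le12t^2\qquad\text{for all }g\in\mathcal G. \tag{6}$$

For the first choice of $w$, (6) follows from Lemma 2 and $g\le b$. For the second, a function $g$ of model $i$ has $q\ge\hat r_i\hat D_i/t^2$ on its support, and $\int g\,d\mu\le\int g\,dP\le\hat r_i\hat D_i$.

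**Step 4: estimation.** Sample at rate $q$. We show by chaining that, with probability at least $1-2\delta$,

$$\Big|\hat\mu(\phi_{i,h})-\int\phi_{i,h}\,d\mu\Big|\lesssim t\qquad\text{for all }i\text{ and }h\in\mathcal N_i. \tag{7}$$

Fix $i$ and drop it from the notation. Let $d\pi=\mathbf 1_A\,d\mu/q$ and $v=12t^2/\hat D$. By (6), $\pi(h\ne h^0)\le v$ for all $h\in\mathcal N$, and $\pi$ has total mass at most $v\hat m/\hat r$. Moreover, $q\ge\hat H/t$ on $A$.

Put $J=1+\lceil\log_2(\hat H/\hat D)\rceil$, $F_0=\{h^0\}$ and $F_J=\mathcal N$. For $0<j<J$, let $F_j$ be a maximal $2^{-j}v$-separated subset of $\mathcal N$ under $\pi$. For $1\le j\le J$, link each member of $F_j$ to a nearest member of $F_{j-1}$, which is at $\pi$-distance at most $2^{1-j}v$.

Apply (4) to the difference $\phi_h-\phi_{h'}$ along each link of level $j$, with $z_j=\ln|F_j|+j+\ell$. The total failure probability is at most $2e^{-\ell}\le2\delta/k$. The packing bound gives $z_j\lesssim j\hat D$ for $j<J$, and $z_J\lesssim\hat H$.

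Since $\phi_{h^0}=0$, summing along the chain from $h$ to $h^0$ bounds the deviation by a constant times

$$\sum_{0<j<J}\Big(t\sqrt{j2^{-j}}+\frac{j\hat Dt}{\hat H}\Big)+t\sqrt{2^{-J}\hat H/\hat D}+t .$$

This is $O(t)$, because $J^2\lesssim2^J\asymp\hat H/\hat D$. So (7) holds.

For $h\in\mathcal N_i$, set $E_i(h)=P(h\ne f)-2\hat\mu(\phi_{i,h})$. All members of $V_i$ agree outside $R_i$. By (2), (5) and (7), $E_i(h)-\mathrm{er}(h)$ is therefore within $O(t)$ of a number that depends only on $i$. Give each other member of $V_i$ the value of its nearest point in $\mathcal N_i$, which adds error at most $t$. □

### A.2 Proof of Theorem 1

Write $\mathrm{er}_S$ for the error on the pool. By uniform convergence and a union bound, with probability at least $1-\delta/2$ the pool estimates all of the following within $\varepsilon/4$:

- $\mathrm{er}(h)$ and $P(h\ne h_i^*)$, for every $i$ and $h\in\mathcal C_i$;
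- $P(\mathrm{DIS}(B_i(2\rho_i(2t))))$, for every $i$ and every stage $t$.

All calls to Lemma 1 and Proposition 1 succeed except with probability $2\sum_j\delta_j\le\delta/2$. Assume these events.

**Correctness.** We claim that at the start of stage $t$, $V_i$ contains a minimizer $\tilde h_i$ of $\mathrm{er}_S$ over $\mathcal C_i$, and every $h\in V_i$ has $\mathrm{er}_S(h)\le\mathrm{er}_S(\tilde h_i)+t$. This is clear for $t=1$.

By Proposition 1, $E_i(\tilde h_i)\le E_i(h)+t/4$ for every $h\in V_i$, so $\tilde h_i$ survives the stage. Every survivor has pool excess error at most $t/4+t/4=t/2$. This proves the claim. The outputs have pool excess error at most $\varepsilon/2$, and hence true excess error at most $\varepsilon$.

**Parameters at one stage.** Fix a stage $t>\varepsilon/2$ and abbreviate $\rho_i=\rho_i(2t)$. Since $\rho_i(u)/u$ is nonincreasing,

$$t\le\rho_i\le2t\,r_i/\varepsilon. \tag{8}$$

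Members of $V_i$ have true excess error at most $2t$. Thus $V_i\subseteq B_i(2\rho_i)$, by the triangle inequality in the agnostic case and by Condition 1 in the Tsybakov case. Since $2\rho_i>r_i$, we obtain
$$\hat r_i\le5\rho_i,\qquad \hat m_i\le3\theta_i\rho_i.$$

The function $u\mapsto u\ln(5e\theta_i\rho_i/u)$ increases on $(0,5\rho_i]$, and $\mathrm{Log}(k/\delta_j)\lesssim L$. Consequently

$$\hat r_i\hat D_i\lesssim\rho_iD_i,\qquad \hat H_i\lesssim\min\{H_i,\ D_i\rho_i/t\}. \tag{9}$$

Lemma 1 gives $\mathrm{er}_S(f)\le4(\eta+\varepsilon/4+t)+t$, so $\kappa\lesssim1+\eta/t$. Its cost is $O(T_3)$, since every $\hat m_i\ge t$.

**Proof of (3).** Because $\hat r_i\hat D_i\le\hat m_i\hat H_i\le\hat H_i$, we have $\max_i\hat r_i\hat D_i/t\le T_2$. With (8) and (9), this gives

$$T_1\lesssim\frac\eta t\cdot\frac{\max_ir_iD_i}\varepsilon+T_2 .$$

The sum of $1/t$ over the stages is $O(1/\varepsilon)$, which yields the first term of (3).

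Next, $1/t\le2/\varepsilon$, $\hat m_i/t\lesssim\theta_ir_i/\varepsilon$ and $\kappa\lesssim1+\eta/\varepsilon$. So $T_2+T_3$ is at most $C/\varepsilon$ times the bracket in (3). There are $O(\mathrm{Log}(1/\varepsilon))$ stages, and (3) follows.

**Comparison with (1).** In each of $T_1,T_2,T_3$, take the entry that is a sum over models. By (9), the stage costs $O(\sum_i\theta_iD_i\rho_i^2/t^2)$. Summed over the stages, $\rho_i^2/t^2$ is $O(\nu_i^2/\varepsilon^2+\mathrm{Log}(1/\varepsilon))$ in the agnostic case and $O(a_i^2\varepsilon^{2\alpha_i-2}\mathrm{Log}(1/\varepsilon))$ in the Tsybakov case. □

*Remark.* In [1] the algorithm receives a budget $Q$ instead of $\varepsilon$. For that formulation, run Algorithm 1 with accuracy $2^{-Q}$ and stop when the budget is exhausted. Any $\varepsilon$ whose bound is at most $Q$ satisfies $\varepsilon\ge2^{-Q}$. The proof above shows that all stages with $t>\varepsilon/2$ then finish, and later stages only shrink the nonempty sets $V_i$.

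### A.3 Proof of Theorem 2

For the upper bound, note that $r_i\le2r$ and $\theta_i\le1/\varepsilon$. Use (3) if $\eta_0\le k\theta r$, and (1) otherwise.

For the lower bound, let $P$ be uniform on $[0,1]$. A *cell* is an interval, and distinct cells are disjoint. To give a cell *rate* $p$, split it into $N$ equal pieces and label each piece $1$ independently with probability $p$. Points outside the cells have label $0$. Every outcome is a deterministic target concept. As $N\to\infty$, the positive fraction of each cell converges in probability to its rate. We allow the learner to query any point.

**A testing inequality.** Consider $B$ disjoint groups of $M$ cells each, all of rate $p$. Independently in each group, with probability $1/2$, one uniformly chosen cell is *planted*: its rate becomes $p+\Delta$. Labels elsewhere are independent of the plantings. Let $\chi$ bound the Bernoulli divergence $\mathrm{KL}(p\,\|\,p+\Delta)$.

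Suppose a learner makes at most $Q$ queries and guesses, for each group, whether it has a planted cell. We claim that if the expected fraction of wrong guesses is at most $1/4$, then

$$Q\ge BM/(4\chi). \tag{10}$$

Fix a group and condition on the plantings in the others. Let $\mathbb P_0$ be the law of the transcript with no planting in this group, and $\mathbb P_u$ the law with cell $u$ planted. The guess is wrong with probability at least
$$\tfrac12\Big(1-\tfrac1M\textstyle\sum_u\mathrm{TV}(\mathbb P_0,\mathbb P_u)\Big).$$

Let $Q_u$ count the queries in cell $u$. The chain rule and Pinsker's inequality give $\mathrm{TV}(\mathbb P_0,\mathbb P_u)\le\sqrt{\chi\,\mathbb E_0Q_u/2}$. Each group is unplanted with probability $1/2$. So the average of $\mathbb E_0Q_u$ over groups, cells and the other plantings is at most $2Q/(BM)$.

By Jensen's inequality, the expected fraction of wrong guesses is at least $\frac12\big(1-\sqrt{\chi Q/(BM)}\big)$. This proves (10).

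**The first two terms.** Set

$$w=\frac r{4d},\qquad \Delta=\frac{256\varepsilon}r\le\frac18,\qquad s=\Big\lfloor\min\Big\{\frac\theta4,\frac1r\Big\}\Big\rfloor,$$
$$n=\Big\lfloor\min\Big\{k-1,\frac{\eta_0}{256\varepsilon},\frac1{sr}\Big\}\Big\rfloor,\qquad p=\min\Big\{\frac14,\frac{\eta_0}{2nsr}\Big\}.$$

Both $s$ and $n$ are at least $1$. Each of the first $n$ models owns $d$ blocks. A block consists of a *default* cell of mass $(1-\Delta)w$ and $s$ ordinary cells of mass $w$. A model's cells have total mass at most $sr/2$, so all cells fit in $[0,1]$.

A classifier in such a model selects one cell in each of its blocks, and predicts $1$ exactly on the selected cells. No two points of a block are shattered, so the VC dimension is at most $d$. The other $k-n\ge1$ models contain only the zero classifier.

All cells have rate $p$, and we plant as above, with the ordinary cells of each block forming a group. In the limit $N\to\infty$, selecting a default, unplanted or planted cell changes the error by

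$$w(1-\Delta)(1-2p),\qquad w(1-2p),\qquad w(1-2p-2\Delta),$$

respectively. The best choice is the planted cell if there is one, and the default cell otherwise. Any other choice costs at least $w\Delta/2=32\varepsilon/d$ more.

In the same limit, the positive mass is at most $nsrp/2+64n\varepsilon\le\eta_0/2$. For $i\le n$, we have $5r/32\le\nu_i\le r/4+\eta_0/2$. So for large $N$, with probability at least $31/32$:

- $\eta\le\eta_0$, and in setting (a) all $\nu_i\le r$;
- $\nu_i\ge r/8$ for $i\le n$;
- each wrongly chosen block costs at least $16\varepsilon/d$.

On this event $\theta_i\le(sr/2)/(r/8)=4s\le\theta$ for $i\le n$, and the singleton models have $\theta_i=1$. A classifier that is wrong on a fraction $\zeta$ of its blocks has distance at most $\zeta r/2$ from $h_i^*$ and excess error at least $\zeta\varepsilon$. In setting (b), Condition 1 follows because $a(\zeta\varepsilon)^\alpha\ge\zeta r$. The problem is therefore admissible.

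Take a learner with label complexity $Q$, stopped after $Q$ queries. Guess "unplanted" for a block exactly when the learner selects its default cell. On success, at most $1/16$ of the guesses are wrong. The expected wrong fraction is thus at most $1/16+1/8+1/32<1/4$.

Apply (10) with $B=nd$, $M=s$ and $\chi=2\Delta^2/(p+\Delta)$:

$$Q\gtrsim nds\Big(\frac p{\Delta^2}+\frac1\Delta\Big)\asymp\frac{dr\min\{nsr,\eta_0\}}{\varepsilon^2}+\frac{d\,nsr}\varepsilon .$$

Here $nsr\asymp\min\{1,k\theta r,\eta_0\theta r/\varepsilon\}$, and so $\min\{nsr,\eta_0\}\asymp\min\{k\theta r,\eta_0\}$. These are the first two terms of $\Psi$.

**The third term.** Use the same construction with $d=1$, $p=0$ and $n=\lfloor\min\{k-1,1/(sr)\}\rfloor$. Now let all $ns$ ordinary cells form a single group. At most one cell is planted, so the limiting positive mass is at most $64\varepsilon\le\eta_0/2$. Admissibility follows as before.

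A successful learner selects the default cell in every model exactly when nothing is planted. So (10), with $B=1$, $M=ns$ and $\chi=2\Delta$, gives
$$Q\gtrsim nsr/\varepsilon\asymp\min\{1,k\theta r\}/\varepsilon.\qquad\square$$

### A.4 Proof of Theorem 3

**(i)** Run Algorithm 1 with accuracy $\varepsilon'=c\varepsilon/4$ and one change. After selecting $f$ at stage $t$, set aside every model whose representative $h_i$ has pool distance more than $5\varepsilon+6t$ from $f$.

The best model is never set aside. Its representative has pool error at most $\varepsilon+t$, and so $\mathrm{er}_S(f)\le4\varepsilon+5t$ by Lemma 1.

Every retained model has $\mathrm{er}_S(h_i)\le9\varepsilon+11t$, and hence $\nu_i+\varepsilon=O_c(t)$. As in Appendix A.2, this gives $\hat m_i=O_c(\theta_it)$ and $\kappa=O_c(1)$. By Lemma 1 and Proposition 1, each stage stays within the bound claimed in (i).

Let $W$ be the set of final outputs of the retained models. Every member has pool error $O(\varepsilon)$, and one has pool error at most $\eta+3\varepsilon'/4$. The VC dimension of $W$ is at most $\log_2k$. Every point of $\mathrm{DIS}(W)$ is an error of some member, so this region has pool mass $O(\min\{1,k\varepsilon\})$.

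Apply Proposition 1 to the single class $W$, with $t=\varepsilon'$ and any member as reference. This costs $\tilde O_c(\min\{1/\varepsilon,k\})$ labels, and $k\le\sum_i\theta_i$. The minimizer $g$ of the resulting estimate has $\mathrm{er}_S(g)\le\eta+\varepsilon'$.

For each of the $k$ models, return the member $\hat h_i$ closest to $g$ on the pool, as in [1]. The triangle inequality gives $\mathrm{er}_S(\hat h_i)\le\mathrm{er}_S(h_i^*)+2\,\mathrm{er}_S(g)$. Therefore
$$\mathrm{er}(\hat h_i)-\nu_i\le2\eta+5\varepsilon'/2\le\varepsilon.$$
Running the two phases with confidence parameter $\delta/2$ each completes the proof.

**(ii)** In the constructions of Appendix A.3, make the default cells empty and take $p=0$, $\Delta=1$, $w=16\varepsilon/d$ and $s=\lfloor\theta/16\rfloor$. A wrong block still costs at least $16\varepsilon/d$. A model's cells have mass $16s\varepsilon\le1$, so $\theta_i\le16s\le\theta$.

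Here $\mathrm{TV}(\mathbb P_0,\mathbb P_u)\le\mathbb P_0(Q_u\ge1)\le\sqrt{\mathbb E_0Q_u}$, so the proof of (10) applies with $\chi=2$. The first construction with $n=1$ gives $Q\gtrsim\theta d$. The second, with $d=1$ and $n=\lfloor\min\{k,1/(16s\varepsilon)\}\rfloor$, gives $Q\gtrsim\min\{k\theta,1/\varepsilon\}$. In both, the target belongs to one of the models.

**(iii)** Let $\mathcal C_1$ contain only the zero classifier, and let $\mathcal C_2$ consist of the indicators of the two halves of $[0,1]$. Give a uniformly chosen half the rate $(1+c)\varepsilon$, and the other half rate $0$.

With probability tending to $1$ as $N\to\infty$, the positive mass $u$ lies in $(\varepsilon/2,(1/2+c)\varepsilon)$. Then $\eta\le u$, and the two members of $\mathcal C_2$ have errors $1/2-u$ and $1/2+u$. Thus $\theta_2\le2$, and the learner must identify the chosen half.

With at most $1/(8\varepsilon)$ queries, the learner sees a positive label with probability at most $1/4$. Otherwise its output equals that of its run on all-zero labels, which is correct with probability $1/2$. Its success probability is therefore at most $3/4$, which is less than the required $7/8-o(1)$. □
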